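# On the optimal Polyak momentum for the greedy deterministic row-action method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's heavy-ball term is observed to speed up the maximal weighted residual Kaczmarz method, but it has been open how much is gained by tuning the step-size and the momentum parameter to the coefficient matrix. We show that in general the gain is at most a constant factor. We construct matrices of one fixed size, with condition number $\kappa\to\infty$, on which every step-size bounded away from $2$ and every momentum parameter need $\Omega(\kappa^2)$ iterations per digit for some right-hand side, starting from the zero vector. The obstruction is a resonance between the momentum and the row selection, already present in a $6\times6$ system. It disappears when the momentum term has its own weight: the resulting deterministic method, again with constant parameters, needs $O(\kappa)$ iterations per digit on the same matrices for every right-hand side.

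## 1. Introduction

Consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$
where $A$ has no zero rows, and let $x_*=A^\dagger b$. A step of the Kaczmarz method [6] projects the iterate onto the hyperplane of one equation. The maximal weighted residual Kaczmarz (MWRK) method [3, 14] takes the farthest hyperplane, so its correction is
$$g(x)=\frac{b_i-A_{i,:}x}{\|A_{i,:}\|^2}A_{i,:}^T,\qquad i\in\arg\max_{j}\frac{|b_j-A_{j,:}x|}{\|A_{j,:}\|}.\tag{1.1}$$

Wu, Zuo and Wang [19] added Polyak's momentum [17] and obtained the mMWRK method
$$x^{(k+1)}=x^{(k)}+\alpha\,g(x^{(k)})+\beta\,(x^{(k)}-x^{(k-1)}).\tag{1.2}$$
They proved linear convergence for very small $\beta$, measured speed-ups between about $1.4$ and $3.8$, and closed by asking for the optimal $(\alpha,\beta)$ for a given matrix. Su, Han, Zeng and Xie [18] sharpened the estimates for greedy rules, and noted that their bound does not improve on the one for $\beta=0$.

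The main issue behind this question is the order of the gain. For gradient descent on a least-squares problem, tuned momentum reduces the number of iterations per digit from $O(\kappa^2)$ to $O(\kappa)$. At fixed size, Nesterov's scheme does the same for the randomized Kaczmarz method [10]. One may hope that the measured speed-ups are the beginning of such a law.

We prove that no such law holds for (1.2). Let $\rho(A;\alpha,\beta)$ be its convergence factor from $x^{(0)}=x^{(1)}=0$, in the worst case over $b$. For every $\bar\alpha<2$ we construct matrices $A_\varepsilon$ of a fixed size, with $\kappa(A_\varepsilon)\asymp1/\varepsilon$, such that
$$\inf_{0<\alpha\le\bar\alpha,\ \beta\ge0}\rho(A_\varepsilon;\alpha,\beta)\ge1-C\varepsilon^2,\qquad \rho(A_\varepsilon;1,0)\le1-\varepsilon^2/C.$$
The parameters may be chosen with full knowledge of the matrix. We also show that another constant-parameter recursion, with the same greedy rule, has factor $1-\varepsilon/C$ on these matrices.

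Periodic orbits were used to show the failure of the heavy-ball method on smooth convex functions by Lessard, Recht and Packard [9] and by Goujaud, Taylor and Dieuleveut [5]. Recent extensions treat one dimension [4], starts from rest [16] and parameter schedules [13]. Those are worst-case results over a class of functions, so the function may be chosen after the parameters. Here one matrix with a bounded number of rows must defeat all parameters. The closest result in this respect is due to Kidambi, Netrapalli, Jain and Kakade [8], who gave least-squares problems on which the stochastic heavy-ball method gains nothing while a three-parameter scheme accelerates. Their second-moment argument needs independently sampled rows and does not apply to (1.1).

Section 2 recalls the MWRK and mMWRK methods. Section 3 introduces the matrices and the modified method, and Section 4 contains the proofs. Examples are given in Section 5 and conclusions in Section 6.

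*Notation.* Norms are Euclidean, and $e_j$ is the $j$th coordinate vector. The nonzero singular values of a matrix are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

## 2. The greedy deterministic row-action methods

### 2.1. The MWRK method

MWRK is the iteration $x^{(k+1)}=x^{(k)}+g(x^{(k)})$. We need only its basic estimate.

**Theorem 2.1** ([3, 15]). *If $x^{(0)}$ lies in the row space of $A$, then*
$$\|x^{(k+1)}-x_*\|^2\le\bigl(1-\sigma_r^2(A)/\|A\|_F^2\bigr)\|x^{(k)}-x_*\|^2 .$$

### 2.2. The mMWRK method

As in the experiments of [19], we run (1.2) from $x^{(0)}=x^{(1)}=0$. Define
$$\rho(A;\alpha,\beta)=\sup_{b\in\operatorname{range}(A)}\ \limsup_{k\to\infty}\|x^{(k)}-x_*\|^{1/k}.$$
All our bounds hold however ties in (1.1) are broken. If $A$ has full column rank, varying $b$ produces exactly the error sequences that start *at rest*, that is, with two equal terms.

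**Remark 2.1.** Suppose that $A$ is block diagonal and $b$ is supported on one block. The other blocks then keep zero residual. Hence each lower bound on $\rho$ proved below for a block also holds for $A$.

## 3. The proposed matrices and method

### 3.1. Nearly singular blocks and their cycles

Our blocks have the form $[B,\varepsilon c]$, where the rows $a_i^T$ of $B$ are unit vectors in $\mathbb R^d$ and $c=(c_i)$ is a column. Put $\ell_i(u)=a_i^Tu+c_i$. For small $\varepsilon$ the last unknown moves slowly, and the other unknowns see the inconsistent equations $\ell_i(u)=0$.

A *cycle* of $(B,c)$ with step $h>0$ is a $P$-periodic sequence $(U_k,i_k)_{k\in\mathbb Z}$ such that
$$U_{k+1}-2U_k+U_{k-1}=-h^2r_ka_{i_k},\qquad r_k=\ell_{i_k}(U_k),\qquad (U_{-1-k},i_{-1-k})=(U_k,i_k).\tag{3.1}$$
Its *margin* and *drift* are
$$\mu=\min_k\min_{i\ne i_k}\bigl(|r_k|-|\ell_i(U_k)|\bigr),\qquad \Pi=-\frac1P\sum_{k=0}^{P-1}r_kc_{i_k}.$$
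Its *monodromy matrix* $M_0$ is the period map of the recursion $u_{k+1}-2u_k+u_{k-1}=-h^2a_{i_k}a_{i_k}^Tu_k$ in the coordinates
$$\bar u_k=(u_k+u_{k-1})/2,\qquad p_k=(u_k-u_{k-1})/h.\tag{3.2}$$
The cycle is *regular* if $\mu>0$, $\Pi>0$, and all eigenvalues of $M_0$ are simple.

Let $J=\operatorname{diag}(I,-I)$. Each step matrix $T$ of the recursion is symplectic and satisfies $JTJ=T^{-1}$. Since the indices form a palindrome, $M_0$ has the same two properties. The eigenvalue $1$ of a symplectic matrix has even multiplicity, so it does not occur for a regular cycle.

**Remark 3.1.** If a regular cycle exists, then $[B,c]$ has full column rank. Indeed, a null vector of $B$ would give $M_0$ the eigenvalue $1$. Moreover, $\sum_kr_ka_{i_k}=0$ and $\Pi\neq0$, so $c\notin\operatorname{range}(B)$.

Our basic example is the *chain*
$$a_0=-e_1,\quad a_j=\frac{e_j-e_{j+1}}{\sqrt2}\ \ (1\le j\le4),\quad a_5=e_5\quad\text{in }\mathbb R^5,\qquad c_0=\dots=c_5=-1.\tag{3.3}$$

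### 3.2. The sMWRK method

With $v^{(1)}=0$, recursion (1.2) from rest can be written as
$$x^{(k+1)}=x^{(k)}+\alpha g(x^{(k)})+\alpha\beta v^{(k)},\qquad v^{(k+1)}=\beta v^{(k)}+g(x^{(k)}).$$
A long memory, $\beta\approx1$, thus forces the history to have the same weight as the current correction. The MWRK method with separately weighted momentum (sMWRK) removes this constraint.

**Algorithm 1. The sMWRK method.**

*Input:* $A$, $b$, $x^{(0)}$, a weight $\iota>0$, and a damping parameter $\delta\in(0,1)$. Set $v^{(0)}=0$.

For $k=0,1,2,\dots$:

1. compute $g(x^{(k)})$ by (1.1);
2. set $x^{(k+1)}=x^{(k)}+g(x^{(k)})+\iota v^{(k)}$;
3. set $v^{(k+1)}=(1-\delta)v^{(k)}+g(x^{(k)})$.

**Remark 3.2.** This form of momentum is known. It is the quasi-hyperbolic momentum of Ma and Yarats [12], and it underlies accelerated randomized methods [8, 10]. Lu, Freund and Mirrokni [11] combined such a scheme with greedy selection and proved acceleration under an additional condition on the iterates. Theorem 4.2 needs no such condition.

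**Remark 3.3.** If $AA^T$ is available and $Ax^{(k)}$ and $Av^{(k)}$ are updated recursively, an iteration costs $O(m+n)$ flops, as for mMWRK.

## 4. Convergence analyses

### 4.1. The mMWRK method

We first show that regular cycles cause divergence when $\alpha/(1-\beta)$ is large. We then construct such cycles for all step-sizes, and finally treat bounded $\alpha/(1-\beta)$.

**Lemma 4.1.** *Fix $(B,c)$ and a family of regular cycles with steps $h\in(0,2)$. Suppose that $hP$, $(hP)^{-1}$, $\max_k\|U_k\|$, $h/\mu$ and $1/\Pi$ are bounded on the family, and that the monodromy matrices lie in a compact set of matrices with simple eigenvalues. Then there is $\gamma_0$ such that, for each step $h$ of the family and $\alpha=h^2$,*
$$\rho([B,\varepsilon c];\alpha,\beta)>1\quad\text{whenever}\quad \beta\le1,\quad \varepsilon>0,\quad \alpha\ge\gamma_0\max\{1-\beta,\varepsilon^2\}.$$

*Proof.* We prescribe the rows $i_k$, which makes the iteration linear, and find a growing solution that starts at rest. At the end we check that (1.1) selects these rows. All constants are uniform on the family.

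Write $x^{(k+1)}-x_*=(u_k,\tau_k/\varepsilon)$ for $k\ge-1$, and put
$$s_k=\frac{a_{i_k}^Tu_k+c_{i_k}\tau_k}{1+\varepsilon^2c_{i_k}^2},\qquad f=\frac{1-\beta}h,\qquad \eta=f+\varepsilon,\qquad L=hP,\qquad q_k=\frac{\tau_k-\tau_{k-1}}{h\eta}.$$
Taking $\gamma_0$ large makes $\eta/h$ as small as we wish. In the variables $Z_k=(\bar u_k,p_k,\tau_k,q_k)$, with $u_k=\bar u_k+hp_k/2$, the iteration is
$$\begin{aligned}p_{k+1}&=(1-hf)p_k-hs_ka_{i_k},&\bar u_{k+1}&=u_k+hp_{k+1}/2,\\ q_{k+1}&=(1-hf)q_k-h(\varepsilon^2/\eta)s_kc_{i_k},&\tau_{k+1}&=\tau_k+h\eta q_{k+1}.\end{aligned}\tag{4.1}$$
Each step matrix is $I+O(h)$. It is within $O(h\eta)$ of the reference step in which $\tau,q$ are frozen and $f=\varepsilon=0$ in the first line. Hence the maps over at most $P$ steps are bounded, and are within $O(\eta)$ of the reference maps.

The reference period map acts as $M_0$ on $\{\tau=q=0\}$ and fixes every vector $(\tau U_0,0,\tau,q)$. By perturbation of isolated spectral projections [7], the period map $M$ of (4.1) has an invariant plane
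$$(\bar u,p)=(\tau U_0,0)+O(\eta)(|\tau|+|q|).\tag{4.2}$$
Its other $2d$ eigenvalues are simple. They and their eigenvectors are within $O(\eta)$ of those of $M_0$.

*Growth in the plane.* On (4.2) we have $s_k=\tau_0r_k+O(\eta)(|\tau_0|+|q_0|)$ for $0\le k<P$. Summing the second line of (4.1), we find that $M$ acts on $(\tau,q)$ by
$$S=\begin{pmatrix}1+O(\varepsilon^2)&\eta L\,(1+O(\eta))\\ (\varepsilon^2/\eta)L\,(\Pi+O(\eta))&1-fL+O(\eta^2)\end{pmatrix}.$$
Thus $\det(S-I)=-\varepsilon^2(L^2\Pi+O(\eta))<0$, and $S$ has eigenvalues $\Lambda>1>\Lambda'>0$. Moreover,
$$\frac{S-I}{\eta L}=\begin{pmatrix}0&1\\ \Pi\varepsilon^2/\eta^2&-f/\eta\end{pmatrix}+O(\eta).$$
The explicit matrix on the right has eigenvectors $(1,\nu_\pm)$, where $\nu_+\ge0$, $\nu_++\nu_-\le0$, and $\nu_+-\nu_-=\sqrt{f^2+4\Pi\varepsilon^2}/\eta\asymp1$. In this basis the coefficients of $(1,0)$ lie in $[\frac12,1]$ and $[0,\frac12]$, respectively. So a start $(1,O(\eta))$ in the plane gives, after $l$ periods,
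$$\Lambda^l/3\le\tau=O(\Lambda^l),\qquad q=O(\Lambda^l).\tag{4.3}$$

*Starting at rest.* In the original variables a step is $y_{k+1}=N_ky_k-\beta y_{k-1}$ with $N_k$ symmetric. It multiplies the symplectic form by $\beta$, so the spectrum of $M$ is invariant under $\lambda\mapsto\beta^P/\bar\lambda$. A simple unimodular eigenvalue of $M_0$ therefore moves to an eigenvalue of modulus $\beta^{P/2}\le1$. Let $E_0$ be the real invariant subspace of $M_0$ for $|\lambda|\le1$, and let $E$ be the corresponding subspace of $M$. Then the powers of $M$ are uniformly bounded on $E$.

We claim that $(\bar u,p)\mapsto p$ maps $E_0$ onto $\mathbb R^d$. The symplectic complement of $E_0+\{p=0\}$ is $E_s\cap\{p=0\}$, where $E_s$ belongs to the eigenvalues $|\lambda|<1$. A vector in this intersection is fixed by $J$. But $J$ maps $E_s$ to the subspace for $|\lambda|>1$, so the vector is zero. This proves the claim, and compactness gives a uniformly bounded right inverse.

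The vector of (4.2) with $(\tau,q)=(1,0)$ has $p=O(\eta)$. We can therefore add an $O(\eta)$ vector of $E$, and change $q$ within the plane by $O(\eta)$, to obtain $p_0=0$ and $q_0=0$. This state is at rest.

*The selected rows.* By (4.2) and (4.3), the resulting solution satisfies, for $lP\le k<(l+1)P$,
$$(u_k,\tau_k)=t_l\bigl((U_k,1)+O(\eta)\bigr),\qquad t_l\ge\Lambda^l/3 .$$
The weighted residual of row $i$ is $t_l(|\ell_i(U_k)|+O(\eta))$. Since $\eta/\mu=O(\eta/h)$ is small, $i_k$ is the unique maximizer in (1.1). The solution is thus an mMWRK error sequence, and $\rho\ge\Lambda^{1/P}>1$. $\square$

**Lemma 4.2.** *There are $h_0,\delta_0>0$ such that the chain (3.3) has a regular cycle for every step $h\in(0,h_0]$, and this family satisfies the hypotheses of Lemma 4.1. In addition, $4$ divides $P$, and*
$$r_k\ge\delta_0,\qquad |r_{k+1}-r_k|=O(h),\qquad -r_k+\delta_0\le\ell_i(U_k)\le r_k\quad\text{for all }i,k.\tag{4.4}$$

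*Proof. An orbit in continuous time.* The orbit resembles Newton's cradle between two walls. For $\varphi\in(0,\pi/2)$ let
$$V=\sqrt2\tan\varphi,\qquad D=V\varphi,\qquad H=\sqrt{1+V^2},\qquad T=\arctan V .$$
Restrict $\varphi$ to the open interval $\mathcal I$ on which $\sqrt2+\frac12<D<2$. There $\varphi>\pi/4$, so $H-1<V<2\sqrt2$.

Take consecutive time intervals $I_0,\dots,I_5$, starting at $t=0$, of lengths $T,2\varphi,2\varphi,2\varphi,2\varphi,T$. On each, prescribe $u'$ and a function $\lambda_j$ in terms of a local time $s$:

| interval | range of $s$ | $u'$ | $\lambda_j$ on $I_j$ |
|---|---|---|---|
| $I_0$ | $[0,T]$ | $H\sin s\;e_1$ | $H\cos s$ |
| $I_j$, $1\le j\le4$ | $[-\varphi,\varphi]$ | $\frac V2\bigl(1-\frac{\sin s}{\sin\varphi}\bigr)e_j+\frac V2\bigl(1+\frac{\sin s}{\sin\varphi}\bigr)e_{j+1}$ | $\frac{\cos s}{\cos\varphi}$ |
| $I_5$ | $[-T,0]$ | $-H\sin s\;e_5$ | $H\cos s$ |

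The velocity is continuous and vanishes at both ends. On $I_j$ we have $u''=-\lambda_ja_j$ and $\lambda_j'=a_j^Tu'$. Extend $\lambda_j$ to all six intervals by the last equation.

Outside $I_j$, the function $\lambda_j$ changes only on the adjacent intervals. Moving away from $I_j$, it falls monotonically from $1$ by one of the amounts $D$, $D/\sqrt2$ or $(H-1)/\sqrt2$, each less than $2$. Hence $-1<\lambda_j\le1$ outside $I_j$. On $I_j$, concavity shows that $\lambda_j-1$ is at least a positive constant times the distance to the nearest switching time.

Since $[B,c]$ is nonsingular, we can choose $u(0)$ and a constant $\tau$ with $\lambda_j=a_j^Tu-\tau$ for all $j$. Using $a_0+\sqrt2(a_1+\dots+a_4)+a_5=0$ at $t=0$ gives
$$-(2+4\sqrt2)\tau=H+(\sqrt2-H+1)+3(\sqrt2-D)+(1-D)=2+4\sqrt2-4D<0 .$$
So $\tau>0$. Divide $u$ by $\tau$, and extend it evenly and periodically. It then solves $u''=-\ell_{j(t)}(u)a_{j(t)}$, and the active residual $\ell_{j(t)}(u)$ is positive.

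*Simple eigenvalues.* The period map $M(\varphi)$ of $y''=-a_{j(t)}a_{j(t)}^Ty$ is a product of matrix exponentials, analytic for $|\varphi|<\pi/2$. With $(w_0,\dots,w_5)=(\sqrt2,2,2,2,2,\sqrt2)$,
$$M(\varphi)=I+2\varphi\begin{pmatrix}0&(\sum_j w_j)I\\-\sum_jw_ja_ja_j^T&0\end{pmatrix}+O(\varphi^2).$$
The matrix $\sum_jw_ja_ja_j^T$ is positive definite, tridiagonal and irreducible, so its eigenvalues are positive and distinct. Thus $M(\varphi)$ has simple eigenvalues for small $\varphi\ne0$, and its discriminant has isolated zeros. Since $T'(\varphi)=\sqrt2/(1+\sin^2\varphi)$ is strictly monotone on $\mathcal I$, we can fix $\varphi_0\in\mathcal I$ such that $M(\varphi_0)$ has simple eigenvalues and $T'(\varphi_0)$ is irrational.

*Discretization.* Fix a small $\vartheta>0$. Choose $K$ so that the first $K$ multiples of $T'(\varphi_0)/2$ are $\vartheta/2$-dense modulo $1$. Let $N_0=\lceil2\varphi_0/h\rceil$. For integers $N_0\le N\le N_0+K$,
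$$T(hN/2)/h=T(hN_0/2)/h+(N-N_0)T'(\varphi_0)/2+O(K^2h).$$
So for every small $h$ there are integers $N,N'$ such that $\varphi=hN/2=\varphi_0+O(Kh)$ and $|T(\varphi)-hN'|\le\vartheta h$. Use the rows $0,\dots,5$ for $N',N,N,N,N,N'$ steps, and then in reverse order. This gives $P=4N'+8N$.

In the coordinates (3.2), a step of (3.1) is a leapfrog step. It agrees up to $O(h^3)$ with the flow of $u''=-\ell_i(u)a_i$ over time $h$. Moving the switching times costs $O(\vartheta h)$. The discrete and continuous affine period maps therefore differ by $O(\vartheta h+h^2)$, with constants independent of $\vartheta$. As $I-M(\varphi)$ has a bounded inverse, the discrete recursion has a unique $P$-periodic solution, and
$$U_k=u\bigl((k+\tfrac12)h\bigr)+O(\vartheta h+h^2),\qquad0\le k<P.$$
Uniqueness gives the symmetry in (3.1).

The times $(k+\frac12)h$ are at distance at least $h/2-O(\vartheta h)$ from the switching times. For $\vartheta$, and then $h_0$, small enough, the margin is therefore at least a constant times $h$, and (4.4) holds. Finally, $\Pi=P^{-1}\sum_kr_k\ge\delta_0$, and $M_0\to M(\varphi_0)$ as $h\to0$. $\square$

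**Lemma 4.3.** *For every $\alpha\in(0,2)$, some pair $(B,c)$ has a regular cycle with step $\sqrt\alpha$.*

*Proof.* For a sequence $X_0,\dots,X_{Q-1}$ let $(\mathcal LX)_k=2X_k-X_{k-1}-X_{k+1}$, where $X_{-1}=X_0$ and $X_Q=X_{Q-1}$. If these vectors are nonzero, put
$$\hat r_k=\|(\mathcal LX)_k\|/\alpha,\qquad \hat a_k=(\mathcal LX)_k/(\alpha\hat r_k),\qquad \hat c_k=\hat r_k-\hat a_k^TX_k .\tag{4.5}$$
Then $(X_k,k)$, extended by reflection, is a cycle for the rows $\hat a_k$ and offsets $\hat c_k$, with step $\sqrt\alpha$. We choose the points $X_k$ by adding a rapid oscillation to a cycle $(U_k,i_k)$ of Lemma 4.2 with small step $h$. Its half-period $Q=P/2$ is even.

*Margin and drift.* Let $\varsigma_k=1$ for $k\equiv0,3\pmod4$, and $\varsigma_k=-1$ otherwise. Then $\mathcal L\varsigma=2\varsigma$. With orthonormal vectors $z_0,\dots,z_{Q-1}$, put
$$f_0=(\sqrt5z_0+z_1-z_2)/\sqrt6,\qquad f_k=z_k/\sqrt6\quad(1\le k\le Q-2),$$
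and define $f_{Q-1}$ as the mirror image of $f_0$. Direct computation shows that $\|(\mathcal Lf)_j\|=1$ for all $j$. The numbers $F_{jk}=(\mathcal Lf)_j^Tf_k$ satisfy $\frac16\le F_{jj}\le1$, and $-\frac23\le F_{jk}\le0$ for $j\ne k$. The only exceptions are $F_{3,0}=\frac16$, for which $F_{3,3}=\frac13$, and its mirror image. Hence, for $j\neq k$,
$$E_{jk}:=(\tfrac16-F_{jk})r_k+(F_{jj}-\tfrac16)r_j\quad\text{satisfies}\quad\delta_0/6\le E_{jk}=O(1).$$

For a small $\theta>0$ define $\omega=\alpha\bigl(\frac{1-\theta}2+\frac\theta6\bigr)\le\frac\alpha2<1$ and
$$y_k=\bigl(\tfrac12\sqrt{1-\theta}\,\varsigma_k,\ \sqrt\theta f_k\bigr),\qquad X_k=\bigl(h^{-1}\sqrt{\alpha(1-\omega)}\,U_k,\ \alpha r_ky_k\bigr).$$
Each $(\mathcal Ly)_k$ is a unit vector. By (3.1) and (4.4), $\hat r_k=r_k+O(h)$ and
$$\hat a_j^TX_k=(1-\omega)a_{i_j}^TU_k+\alpha r_k\bigl(\tfrac{1-\theta}2\varsigma_j\varsigma_k+\theta F_{jk}\bigr)+O(h).$$
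So the residual of row $j\ne k$ at $X_k$ is
$$\hat a_j^TX_k+\hat c_j=(1-\omega)\ell_{i_j}(U_k)+\omega r_k-\alpha(1-\theta)\tfrac{1-\varsigma_j\varsigma_k}2r_k-\alpha\theta E_{jk}+O(h).$$
By (4.4) it is at most $r_k-\alpha\theta\delta_0/6+O(h)$. Since $\alpha(1-\theta)\le2\omega$, it is at least $-r_k+(1-\alpha/2)\delta_0-O(\theta+h)$. Also, $a_{i_k}^TU_k=r_k+1$ and $F_{kk}\ge\frac16$ give $-\hat c_k\ge1-\omega-O(h)$. Thus, for a fixed small $\theta$, the margin and the drift are bounded below by positive constants as $h\to0$.

Now replace the $z_k$ by unit vectors whose pairwise inner products are at most $\vartheta$ in modulus. This only adds errors $O(\vartheta)$, which are harmless for a fixed small $\vartheta$. By Hoeffding's inequality, normalized random sign vectors provide such a system in dimension $O(\vartheta^{-2}\log Q)$. Taking $h$ small, we obtain points $X_k\in\mathbb R^d$ with positive margin and drift, where $d\ge3$ and $Q>2d^2+d$.

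*Simple eigenvalues.* Positive margin and drift persist under small changes of the $X_k$. The range of $\mathcal L$ consists of all sequences with zero sum, so we may assume that the $\hat a_k$ span $\mathbb R^d$. Then every nearby tuple of unit vectors has a nearby positive linear dependence, and arises through (4.5) from nearby points. The discriminant of $M_0$ is analytic on the connected manifold of such tuples. It suffices to show that it does not vanish identically.

We use a standard dimension argument; compare [2, §2.2]. In the coordinates $(u_k,u_{k-1})$ the step matrices are
$$T_a=\begin{pmatrix}2I-\alpha aa^T&-I\\I&0\end{pmatrix},\qquad\|a\|=1 .$$
Let $Y_l\subset\mathrm{Sp}(2d,\mathbb C)$ be the Zariski closure of the set of products of $l$ such matrices. It is irreducible, and $Y_{l+1}\supset Y_lT_a$. For some $l\le2d^2+d$ the dimensions of $Y_l$ and $Y_{l+1}$ agree. Then $Y_{l+1}=Y_lT_a$ for all $a$. Multiplying on the left by all step matrices and taking closures gives $Y_{l+2}=Y_{l+1}T_a$ as well. Hence $Y_{l+1}$ is invariant under right multiplication by
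$$T_a^{-1}T_{a'}=\begin{pmatrix}I&0\\W&I\end{pmatrix}\quad\text{and}\quad T_aT_{a'}^{-1}=\begin{pmatrix}I&W\\0&I\end{pmatrix},\qquad W=\alpha(a'a'^T-aa^T).$$

Sums of these $W$ give all real traceless symmetric matrices. The brackets of the two corresponding Lie algebras are the matrices $\operatorname{diag}(WW',-W'W)$. For $d\ge3$ the products $WW'$ span all $d\times d$ matrices, and one more bracket gives all symmetric off-diagonal blocks. So these matrices generate $\mathrm{Sp}(2d,\mathbb R)$, and $Y_Q=\mathrm{Sp}(2d,\mathbb C)$.

In the coordinates (3.2) we have $M_0=JR^{-1}JR$, where $R$ is the product of the first $Q$ steps. If $R$ rotates the $d$ coordinate planes by distinct small positive angles, then $JR^{-1}JR=R^2$ has simple eigenvalues. By Zariski density, the same holds for some product $R$ of $Q$ step matrices. $\square$

**Lemma 4.4.** *Let $A'_\varepsilon$ be block diagonal, with blocks $(1)$ and $\left(\begin{smallmatrix}1&\varepsilon\\-1&\varepsilon\end{smallmatrix}\right)$. Then $\rho(A'_\varepsilon;\alpha,\beta)\ge\sqrt\beta$ for all $\alpha>0$ and $\beta\ge0$. Moreover, given $\bar\alpha<2$ and $\gamma_0$, there is $C$ such that, for all small $\varepsilon$,*
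$$\rho(A'_\varepsilon;\alpha,\beta)\ge1-C\varepsilon^2\quad\text{whenever}\quad \beta\ge0,\quad 0<\alpha\le\min\{\bar\alpha,\gamma_0(1-\beta)\}.$$

*Proof.* On the block $(1)$ the error recursion has characteristic polynomial $\chi(z)=(z-1)(z-\beta)+\alpha z$. Since $\chi(1)\ne0$, a nonzero start at rest excites the root of largest modulus. Thus $\rho\ge\sqrt\beta$.

Now let $\gamma=\alpha/(1-\beta)\le\gamma_0$. If $1-\beta\ge4\gamma$, then $\chi(1-2\gamma)<0<\chi(1)$. In all cases, therefore, $\rho\ge1-\min\{1-\beta,4\gamma\}$. Put $\zeta=1-\bar\alpha/2$, $\nu=C_1\varepsilon^2\le\frac12$ and $q=\sqrt{1-\nu}$, where $C_1$ is a large constant. If $\min\{1-\beta,\gamma\}<4\nu/\zeta$, we are done. Otherwise we show that $\rho\ge q$.

Write the error on the second block as $(u_k,\tau_k/\varepsilon)$, starting from $u_{-1}=u_0=0$ and $\tau_{-1}=\tau_0=1$. Let
$$a=\alpha/(1+\varepsilon^2),\qquad t=1+\beta-a,\qquad r_k=|u_k|+|\tau_k|,\qquad w_k=\tau_{k+1}-\tau_k .$$
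The greedy rule gives signs $s_k=\pm1$ with $s_ku_k=|u_k|$ such that
$$u_{k+1}-tu_k+\beta u_{k-1}=-as_k|\tau_k|,\qquad |w_k-\beta w_{k-1}|=a\varepsilon^2r_k .$$

Suppose that $\rho<q$. Then all these sequences have finite norm $\|y\|_q^2=\sum_{k\ge0}q^{-2k}y_k^2$. We have $1-\beta/q\ge q^2-\beta\ge(1-\beta)/2$ and $\tau_k=-\sum_{j\ge k}w_j$. With $\vartheta=4\gamma_0/C_1$, it follows that
$$\|w\|_q\le2\gamma\varepsilon^2\|r\|_q\le\tfrac12\vartheta\nu\|r\|_q,\qquad \|\tau\|_q\le\frac{\|w\|_q}{1-q}\le\vartheta\|r\|_q.\tag{4.6}$$

Let $H_k=u_k^2-tu_ku_{k-1}+\beta u_{k-1}^2$, so that $H_0=0$. Then
$$H_{k+1}-\beta H_k=-as_k|\tau_k|(u_{k+1}-\beta u_{k-1})\le a^2|\tau_k|r_k+2a\beta|\tau_k|\bigl(|u_{k-1}|-|u_k|\bigr).$$
Multiply by $q^{-2k}$ and sum. Shifting the index in the last term, and using $q^{-2}|\tau_{k+1}|-|\tau_k|\le2\nu|\tau_k|+2|w_k|$ and (4.6), we get
$$(q^2-\beta)\sum_kq^{-2k}H_k\le\vartheta a(a+6\nu)\|r\|_q^2\le\vartheta(\gamma_0+6)\,a(1-\beta)\|r\|_q^2.\tag{4.7}$$

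On the other hand, $1+\beta-|t|\ge\zeta a$ and $(1-\beta)\nu\le\zeta a/2$. The inequality $2|u_ku_{k-1}|\le u_k^2+u_{k-1}^2$ then gives
$$\sum_kq^{-2k}H_k\ge\bigl(1+\beta-|t|-(1-\beta)\nu\bigr)\|u\|_q^2\ge\tfrac12\zeta a\|u\|_q^2 .$$
For $\vartheta\le\frac12$, (4.6) implies $\|u\|_q\ge\|r\|_q/2>0$. So (4.7) yields $\zeta/16\le\vartheta(\gamma_0+6)$, which is false for large $C_1$. $\square$

We can now state the main result.

**Theorem 4.1.** *For every $\bar\alpha\in(0,2)$ there are a matrix $[\widehat B,\widehat C]$ of full column rank and a constant $C$ with the following property. For all small $\varepsilon>0$, the matrix $A_\varepsilon=[\widehat B,\varepsilon\widehat C]$ has $\kappa(A_\varepsilon)\asymp1/\varepsilon$, and*
$$\rho(A_\varepsilon;\alpha,\beta)\ge1-C\varepsilon^2\qquad\text{for all }\alpha\in(0,\bar\alpha]\text{ and }\beta\ge0,$$
*whereas $\rho(A_\varepsilon;1,0)\le1-\varepsilon^2/C$.*

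*Proof.* A regular cycle persists, with the same $(B,c)$ and the same indices, when its step changes slightly. Indeed, $1$ is not an eigenvalue of $M_0$, so the periodic solution is unique, symmetric and continuous in the step. By Lemma 4.3, each $\alpha\in[h_0^2,\bar\alpha]$ thus has a neighborhood on which Lemma 4.1 applies to a single pair $(B,c)$. Finitely many neighborhoods cover $[h_0^2,\bar\alpha]$, and Lemma 4.2 covers $(0,h_0^2]$. Let $\gamma_0$ be the largest of the resulting constants.

Let $A_\varepsilon$ be the direct sum of these finitely many blocks $[B,\varepsilon c]$ and of $A'_\varepsilon$. After a permutation of columns it has the stated form, and the rank is full by Remark 3.1. Since $\|A_\varepsilon(u,t)\|\asymp\|u\|+\varepsilon\|t\|$, its singular values form two groups, of orders $1$ and $\varepsilon$. Theorem 2.1 gives the upper bound.

For the lower bound we use Remark 2.1 and distinguish three cases.

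- If $1-\beta\le\varepsilon^2$, then $\rho\ge\sqrt\beta\ge1-\varepsilon^2$ by Lemma 4.4.
- If $1-\beta>\varepsilon^2$ and $\alpha\ge\gamma_0(1-\beta)$, then $\rho>1$ by Lemma 4.1.
- If $\alpha<\gamma_0(1-\beta)$, the second part of Lemma 4.4 applies. $\square$

**Remark 4.1.** Like a spectral radius, $\rho$ is a worst-case quantity. The slow right-hand side depends on $(\alpha,\beta)$, and we do not claim that such right-hand sides have positive measure. The size of the matrix and the constant $C$ come from compactness arguments and may be large, so there is no conflict with the speed-ups measured in [19].

### 4.2. The sMWRK method

The correction (1.1) does not change when equations are rescaled, so we may normalize the rows.

**Theorem 4.2.** *Let $A$ have unit rows, and suppose that $G=\sigma_l/(\sqrt m\,\sigma_{l+1})\ge2$ for some $l<r$. Run Algorithm 1 with*
$$\iota=\frac{\sigma_l^2}{40m},\qquad \delta=\frac{\sigma_l\sigma_{l+1}}{\sqrt m}.$$
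*Then, for every consistent right-hand side and every $x^{(0)}$ in the row space of $A$,*
$$\|x^{(k)}-x_*\|^2\le\frac4\delta\Bigl(1-\frac G{162}\cdot\frac{\sigma_r^2}m\Bigr)^k\|x^{(0)}-x_*\|^2 .$$

*Proof.* Write $e=x^{(k)}-x_*$, $g=g(x^{(k)})$, $w=\iota v^{(k)}$ and $s=\|g\|$. Marking the next iterate by $+$, we have
$$e^+=e+g+w,\qquad w^+=(1-\delta)w+\iota g,\qquad g^Te=-s^2 .$$
Let the subscripts $F$ and $S$ denote the components along the first $l$ and the next $r-l$ right singular vectors. Put $K=\sqrt m/\sigma_l\ge1$. Then $\iota K^2=1/40$ and $\delta=1/(GK^2)\le\frac12$. Since $s^2\ge\|Ae\|^2/m$ and $g$ is a multiple of a row,
$$\|e_F\|\le Ks,\qquad \|e\|^2\le ms^2/\sigma_r^2,\qquad \|g_S\|\le\sigma_{l+1}s=K\delta s.\tag{4.8}$$

Define $y=w_F-\iota e_F$, $z=e_S+w_S/\delta$, $\Gamma=1+\iota/\delta$ and $\xi^2=\|y\|^2+\|w_S\|^2$. Then
$$y^+=(1-\delta-\iota)y-(\delta+\iota)\iota e_F,\qquad z^+=z+\Gamma g_S .$$
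Set $W=\|y\|^2/(\delta+\iota)+\|w_S\|^2/\delta$. Convexity of the squared norm and (4.8) give
$$W^+-W\le-\xi^2+2\iota^2K^2s^2 .$$
Set $V=\|e_F\|^2+\|z\|^2/\Gamma$. Using (4.8) and $\|w_F\|\le\xi+\iota Ks$, we obtain
$$\begin{aligned}V^+-V&=-s^2+\tfrac\iota\delta\|g_S\|^2+2w_F^T(e_F+g_F)+\|w_F\|^2+\tfrac2\delta g_S^Tw_S\\&\le-\tfrac78s^2+6Ks\xi+2\xi^2\le-\tfrac58s^2+38K^2\xi^2 .\end{aligned}$$
Hence $\Phi=V+39K^2W$ satisfies $\Phi^+\le\Phi-(s^2/2+K^2\xi^2)$.

Let $\Theta=m/(G\sigma_r^2)$. We have $K^2\le1/\delta\le\Theta$ and $1/\Gamma\le\delta/\iota=40/G$. Thus, by (4.8),
$$\Phi\le K^2s^2+\frac{2\delta}\iota\Bigl(\frac{ms^2}{\sigma_r^2}+\frac{\xi^2}{\delta^2}\Bigr)+\frac{39K^2\xi^2}\delta\le81\Theta s^2+119\Theta K^2\xi^2 .$$
It follows that $\Phi^+\le(1-1/(162\Theta))\Phi$. Finally, $\Gamma\le1/\delta$ gives $\|e\|^2\le2\Phi/\delta$, and $v^{(0)}=0$ gives $\Phi\le2\|e\|^2$ at $k=0$. $\square$

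**Remark 4.2.** The proof uses the selection rule only through $s^2\ge\|Ae\|^2/m$. The theorem therefore holds for every choice of a row from the greedy index sets of Bai and Wu [1].

## 5. Examples

The following statements are consequences of Section 4. No numerical experiments are reported.

**Example 5.1.** Let $A=[B,\varepsilon c]$ be the $6\times6$ chain (3.3). By analogy with gradient descent, one would fix a small step-size and take $1-\beta$ proportional to $1/\kappa\asymp\varepsilon$. Lemmas 4.1 and 4.2 show that, for every fixed $\alpha\le h_0^2$ and all small $\varepsilon$, this choice diverges from the zero vector for some $b$. Along the divergent run the rows are visited in a fixed periodic order, and the error grows in the direction of the smallest singular value.

**Example 5.2.** Let $A_\varepsilon$ be as in Theorem 4.1, with its rows normalized. Take $l$ at the gap between the two groups of singular values. Then $G\asymp1/\varepsilon$ and $\sigma_r\asymp\varepsilon$, which gives the following worst-case asymptotic counts.

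| Method | Iterations per digit |
|---|---|
| MWRK | $O(\kappa^2)$ |
| mMWRK, any $\alpha\le\bar\alpha$ and $\beta\ge0$ | $\Omega(\kappa^2)$, or no convergence |
| accelerated randomized Kaczmarz [10] | $O(\kappa)$, in mean square |
| sMWRK | $O(\kappa)$ |

**Example 5.3.** Every matrix of rank $r\ge2$ has an index $l$ with $\sigma_l/\sigma_{l+1}\ge\kappa^{1/(r-1)}$. So on every row-normalized family of fixed size and rank with $\kappa\to\infty$, sMWRK needs only $O(\kappa^{2-1/(r-1)})$ iterations per digit. By Theorem 4.1, no bound of the form $C(m,n)\,o(\kappa^2)$ holds for mMWRK with $\alpha\le\bar\alpha$, however it is tuned.

## 6. Conclusions

Optimal tuning of the step-size and the Polyak momentum parameter does not, in general, improve the order of convergence of the maximal weighted residual Kaczmarz method. This holds for systems of a fixed size started from the zero vector. Moderate momentum gains at most a constant factor, and stronger momentum resonates with the row selection and diverges. Giving the momentum term its own weight avoids the resonance and yields square-root acceleration on the same matrices.

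Three questions remain open. Our lower bound does not cover step-sizes that tend to $2$ as $\kappa\to\infty$. It does not describe typical right-hand sides. It also does not treat the block method mFDBK of [19], whose step is no longer piecewise linear.
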